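# Necessary and Sufficient Constraint Qualifications for Pointwise Constraints in First-Order Sobolev Spaces and for State Constraints with Control Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimensions, and for box constraints in Lebesgue spaces, Lagrange multipliers exist under conditions far weaker than that of Mangasarian and Fromovitz. We show that no such weakening is possible in two basic classes of function space problems. For finitely many smooth pointwise inequalities in $W_0^{1,p}(\Omega;\mathbb R^n)$, with $1<p\le\dim\Omega$ and active gradients bounded away from zero, the multiplier rule holds for all objectives if and only if there is a Mangasarian–Fromovitz direction which is a Sobolev multiplier. For constant-coefficient affine constraints, this also characterizes strong asymptotic KKT regularity, and for two obstacles it amounts to a capacity inequality between the contact sets. For noncoinciding control bounds in an atomless $L^p$ space, $1<p<\infty$, combined with a constraint which has a compact derivative and is regular by itself, Guignard's constraint qualification is equivalent to Robinson's.

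**Key words.** Constraint Qualifications, Asymptotic KKT Regularity, Sobolev Multipliers, Double Obstacle Problem, State Constraints

**AMS subject classifications.** 49K27, 49J40, 90C48, 31C15

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $f\colon X\to\mathbb R$ and $G\colon X\to Y$ be of class $C^1$, and let $C\subset X$ and $K\subset Y$ be closed and convex. This paper deals with the problem

$$\text{minimize } f(u)\quad\text{subject to}\quad u\in\mathcal F:=\{u\in C\mid G(u)\in K\}.\tag{P}$$

We ask at which points $\bar u\in\mathcal F$ the Karush–Kuhn–Tucker (KKT) conditions hold for every objective having $\bar u$ as a local minimizer. The word "necessary" will always refer to this property.

The standard sufficient condition is the constraint qualification of Robinson, Zowe, and Kurcyusz (RZKCQ). For nonlinear programs, it reduces to the Mangasarian–Fromovitz condition, and many weaker conditions are available. Börgens, Kanzow, Mehlitz, and Wachsmuth [4] transferred one of them, asymptotic KKT (AKKT) regularity, to Banach spaces. They verified it for box constraints in $L^2$, where RZKCQ fails, and for equations satisfying a constant rank condition. The accompanying talk asks for a constant rank condition for inequalities. One would like to apply such conditions to obstacle problems and to state-constrained optimal control. We determine what can be achieved in these two classes.

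First, let $\Omega\subset\mathbb R^d$ be bounded and open, let $1<p\le d$, and consider smooth, possibly nonconvex constraints $g_i(x,u(x))\le0$, $i=1,\dots,m$, on $u\in W_0^{1,p}(\Omega;\mathbb R^n)$. Suppose that the gradients $a_i=\nabla_ug_i(\cdot,\bar u)$ are bounded away from zero on the contact sets $E_i$, see Assumption 3.1. Theorem 3.8 shows that multipliers in the dual Sobolev space exist for all objectives if and only if

$$a_i\cdot\xi\le-1\quad\text{quasi-everywhere on }E_i,\qquad i=1,\dots,m,\tag{1.1}$$

holds for a Sobolev multiplier $\xi$, that is, a vector field which acts boundedly on $W_0^{1,p}(\Omega)$ by multiplication. Even if arbitrary Radon measures are admitted as multipliers, (1.1) must have a solution in $W^{1,p}_{\rm loc}$. Hence no constant rank condition can allow positively dependent active gradients on a set of positive capacity.

For two obstacles, we obtain an exact capacity criterion for strong AKKT regularity. We also show that the double obstacle problem in $H_0^1$ with obstacles $\pm1$ and $d\ge2$ has no multipliers in $H^{-1}$ for a generic load.

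Second, we combine bounds $u_a<u_b$ in an atomless $L^p$ space, $1<p<\infty$, with a constraint $G(u)\in K$ which has a compact derivative and satisfies RZKCQ by itself. By Theorem 5.1, all constraint qualifications between RZKCQ and Guignard's then coincide. In particular, the linearized Slater condition of state-constrained optimal control, cf. [7], is necessary under these assumptions.

The closest earlier results known to us are the following. Wachsmuth [19] proved that a Slater point is necessary, in a certain sense, for box constraints in Lebesgue spaces with finitely many additional linear constraints. Cartan [6] showed that the differences of positive measures of finite energy do not form a complete space. Examples of measures in $H^{-1}$ whose positive and negative parts do not lie in $H^{-1}$ appear in the study of pointwise constraints in [16, 18]. We are not aware of an earlier characterization of the contact sets for which this is excluded.

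Section 2 collects notation and a category lemma. Pointwise constraints in Sobolev spaces are treated in Section 3, and the case of two obstacles in Section 4. Section 5 addresses state constraints. Section 6 comments on the scope of the results.

## 2. Preliminaries

Throughout, $X$ is reflexive, $B_r(u)$ is a closed ball, and $S^\circ$ is the polar cone of $S$. The radial, tangent, and normal cones to a convex set $S$ are denoted by $\mathcal R_S$, $\mathcal T_S$, and $\mathcal N_S$. For $\bar u\in\mathcal F$, we use the Bouligand tangent cone $\mathcal T_{\mathcal F}(\bar u)$ and the cones

$$\begin{aligned}
\mathcal L_{\mathcal F}(\bar u)&:=\{h\in\mathcal T_C(\bar u)\mid G'(\bar u)h\in\mathcal T_K(G(\bar u))\},\\
\widehat{\mathcal N}_{\mathcal F}(\bar u)&:=\{v\in X^*\mid\langle v,u-\bar u\rangle\le o(\|u-\bar u\|)\text{ for }u\in\mathcal F\}.
\end{aligned}$$

For any set $\mathcal F$, the latter cone is closed and convex. It consists precisely of the elements $-f'(\bar u)$ for which $f$ is $C^1$ and has a local minimum on $\mathcal F$ at $\bar u$, see [9] and [15, Thm. 1.30]. Following [4], we put

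$$\mathcal M(u,r):=\{G'(u)^*\lambda+\mu\mid \mu\in\mathcal N_C(u),\ \lambda\in Y^*,\ \langle\lambda,y-G(u)\rangle\le r\ \ \forall y\in K\}$$

and $\mathcal M:=\mathcal M(\bar u,0)\subset\widehat{\mathcal N}_{\mathcal F}(\bar u)$. The KKT conditions read $-f'(\bar u)\in\mathcal M$.

**Definition 2.1.** A point $\bar u\in\mathcal F$

- (a) satisfies *RZKCQ* if $G'(\bar u)\mathcal R_C(\bar u)-\mathcal R_K(G(\bar u))=Y$;
- (b) is *s-AKKT regular* (*sw-AKKT regular*) if $\mathcal M$ contains every strong (weak) limit of elements $v^k\in\mathcal M(u^k,r^k)$ with $u^k\to\bar u$ and $r^k\searrow0$;
- (c) satisfies *Abadie's condition* (ACQ) if $\mathcal T_{\mathcal F}(\bar u)=\mathcal L_{\mathcal F}(\bar u)$ and $\mathcal M=\mathcal L_{\mathcal F}(\bar u)^\circ$;
- (d) satisfies *Guignard's condition* (GCQ) if $\mathcal M=\widehat{\mathcal N}_{\mathcal F}(\bar u)$.

Thus, GCQ is the property described in the introduction. We recall from [4] that

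$$\begin{aligned}
&\text{RZKCQ}\Rightarrow\text{sw-AKKT regular}\Rightarrow\text{s-AKKT regular}\Rightarrow\mathcal M\text{ is closed},\\
&\text{RZKCQ}\Rightarrow\text{ACQ}\Rightarrow\text{GCQ}\Rightarrow\mathcal M\text{ is closed}.
\end{aligned}\tag{2.1}$$

**Lemma 2.2.** *Let $\emptyset\ne M\subset X^*$ be the union of closed sets $M_R$, $R\in\mathbb N$. Suppose that $M$ is closed or, more generally, nonmeager in a closed set $P\supset M$. Then $M\cap B_\delta(v^0)\subset M_R$ for some $v^0\in M$, $\delta>0$, and $R$.*

*Proof.* A nonempty closed set is nonmeager in itself by Baire's theorem. In either case, some $M_R$ has an interior point $v^0$ relative to $P$. ∎

## 3. Pointwise Constraints in Sobolev Spaces

**3.1. Setting.** Let $\Omega\subset\mathbb R^d$ be bounded and open, $1<p\le d$, and $p':=p/(p-1)$. We equip $V:=W_0^{1,p}(\Omega)$ and $X:=V^n$ with the norm $\|w\|:=\|\,|\nabla w|\,\|_{L^p}$, where $|\cdot|$ is the Euclidean or Frobenius norm. The nonnegative cones in $V$ and $V^*$ are $V_+$ and $V_+^*$. The abbreviation q.e. means outside a set of $p$-capacity zero. We use the following standard facts, see [1, 5, 10].

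- **(S1)** Functions in $W^{1,p}_{\rm loc}(\Omega)$ have quasi-continuous Borel representatives, which we always use. An inequality between quasi-continuous functions holds q.e. if it holds a.e. A convergent sequence in $V$ has a q.e. convergent subsequence. Points have capacity zero, since $p\le d$.
- **(S2)** Each $\lambda\in V_+^*$ is a Radon measure which vanishes on sets of capacity zero. Moreover, $V\subset L^1(\lambda)$ and $\langle\lambda,v\rangle=\int v\,d\lambda$.
- **(S3)** If $T\colon\mathbb R^k\to\mathbb R^l$ is $L$-Lipschitz with $T(0)=0$ and $w\in V^k$, then $T\circ w\in V^l$ and $\|T\circ w\|\le L\|w\|$.

Two consequences will be needed. If $\lambda\in V_+^*$ and $0\le\lambda'\le\lambda$, then $|\int v\,d\lambda'|\le\langle\lambda,|v|\rangle$, so $\lambda'\in V_+^*$ and $\|\lambda'\|\le\|\lambda\|$. Furthermore,

$$V\to L^1(\lambda)\text{ is compact for each }\lambda\in V_+^*.\tag{3.1}$$

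Indeed, $v^k\rightharpoonup0$ implies $|v^k|\rightharpoonup0$ by (S3) and Rellich's theorem, and hence $\int|v^k|\,d\lambda\to0$.

For Carathéodory functions $g_1,\dots,g_m\colon\Omega\times\mathbb R^n\to\mathbb R$, we fix

$$\bar u\in\mathcal F:=\{u\in X\mid g_i(x,u(x))\le0\text{ a.e.},\ i=1,\dots,m\}.$$

**Assumption 3.1.** The slacks $\sigma_i:=-g_i(\cdot,\bar u)$ belong to $W^{1,p}(\Omega)$. There are $a_i\in W^{1,p}(\Omega;\mathbb R^n)$ and constants $L,\alpha,\beta>0$ such that

$$|g_i(x,\bar u(x)+z)+\sigma_i(x)-a_i(x)\cdot z|\le L\min(|z|,|z|^2)\tag{3.2}$$

for a.e. $x$ and all $z$. Moreover, $|a_i|\le\beta$ on $\Omega$, and $|a_i|\ge\alpha$ q.e. on $E_i:=\{\sigma_i=0\}$.

Apart from the lower bound on $|a_i|$, this is automatic if $g_i(x,z)=\gamma_i(z)-\psi_i(x)$, where $\psi_i\in W^{1,p}(\Omega)$ and $\gamma_i$ has bounded first and second derivatives.

The admissible Lagrange multipliers form the cone $N:=N_1\times\dots\times N_m$, where

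$$N_i:=\{\lambda\in V_+^*\mid\lambda(\Omega\setminus E_i)=0\}.$$

For $\lambda\in N$, we define $S\lambda\in V_+^*$ and $\Lambda\lambda\in X^*$ by

$$S\lambda:=\sum_i\lambda_i,\qquad\langle\Lambda\lambda,w\rangle:=\sum_i\int a_i\cdot w\,d\lambda_i.$$

Nonlinear superposition operators need not be differentiable on $X$. We therefore define $\mathcal M:=\Lambda N$ directly and understand the KKT conditions and GCQ with this cone. For affine constraints, it agrees with the cone from Section 2, see Corollary 3.9.

A function $\xi\in L^\infty\cap W^{1,p}_{\rm loc}(\Omega;\mathbb R^n)$ is a *Sobolev multiplier* if

$$[\xi]:=\sup\{\|\eta\,|\nabla\xi|\,\|_{L^p}\mid\eta\in C_c^\infty(\Omega),\ \|\eta\|\le1\}<\infty.$$

In this case, $\|\xi v\|\le(\|\xi\|_\infty+[\xi])\|v\|$ for all $v\in V$. Lipschitz functions are Sobolev multipliers. We refer to [13] for the theory of this class.

**Definition 3.2.** The *Sobolev–Mangasarian–Fromovitz condition* (SMF) holds at $\bar u$ if some Sobolev multiplier $\xi$ satisfies (1.1).

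**3.2. Auxiliary Results.** Part (a) of the first lemma is essentially the classical description of the tangent cone to an obstacle, cf. [14].

**Lemma 3.3.**

- (a) *$N_i$ is the normal cone to $K_i:=\{v\in V\mid v\le\sigma_i\}$ at $0$. If $z\in W^{1,p}_{\rm loc}(\Omega)$ satisfies $z\le0$ $\lambda$-a.e. for all $\lambda\in N_i$, then $z\le0$ q.e. on $E_i$.*
- (b) *The sets $\mathcal M_R:=\{\Lambda\lambda\mid\lambda\in N,\ \|S\lambda\|\le R\}$ are closed, and $\mathcal M\subset\widehat{\mathcal N}_{\mathcal F}(\bar u)$.*

*Proof.* (a) Elements of $N_i$ are normal to $K_i$ by (S1) and (S2). Conversely, a normal $\lambda$ is nonnegative, since $-V_+\subset K_i$. Testing with $\min(\sigma_i,\eta)$, $0\le\eta\in C_c^\infty(\Omega)$, gives $\lambda(\{\sigma_i>0\})=0$.

For $z$ as in the statement, we obtain $\eta z\in N_i^\circ=\operatorname{cl}\mathcal R_{K_i}(0)$. Radial directions are nonpositive q.e. on $E_i$. By (S1), so is $\eta z$, and the claim follows by using countably many $\eta$.

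(b) Let $\Lambda\lambda^k\to v$ with $\|S\lambda^k\|\le R$. Along a subsequence, $\lambda^k\rightharpoonup\lambda\in N$, and $\|S\lambda\|\le R$. Since $a_i\cdot w\in V$ for $w\in C_c^\infty(\Omega;\mathbb R^n)$, we have $v=\Lambda\lambda$.

Next, let $\lambda\in N$ and $\bar u+h^k\in\mathcal F$ with $0\ne h^k\to0$. Put $e^k:=|h^k|/\|h^k\|$. By (3.2) and (S1), we have $a_i\cdot h^k\le L\min(|h^k|,|h^k|^2)$ q.e. on $E_i$. Hence

$$\frac{\langle\Lambda\lambda,h^k\rangle}{\|h^k\|}\le L\int e^k\min(1,\|h^k\|e^k)\,dS\lambda.$$

By (3.1), every subsequence of $\{e^k\}$ has a subsequence converging in $L^1(S\lambda)$ and $S\lambda$-a.e. Thus, the right-hand side tends to zero. ∎

The next lemma allows us to move the components of a multiplier onto disjoint sets. It is responsible for the difference between Sobolev and Lebesgue spaces.

**Lemma 3.4.** *For each $\lambda\in N$, there are $\lambda^k\in N$ with $S\lambda^k\to S\lambda$ and $\Lambda\lambda^k\to\Lambda\lambda$ such that the total variation of the vector measure $\Lambda\lambda^k$ satisfies $|\Lambda\lambda^k|\ge\alpha S\lambda^k$.*

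*Proof.* Let $Z$ consist of all $v\in V$ with $\|v\|\le1$ and all functions $a_i\cdot w$ with $\|w\|\le1$. By (3.1), $Z$ has a finite $1/k$-net $\{z_j\}$ in $L^1(S\lambda)$. The finite signed measures $z_j\lambda_i$ are atomless by (S1) and (S2). Lyapunov's convexity theorem gives a Borel partition $\Omega_1,\dots,\Omega_m$ of $\Omega$ with

$$m\int_{\Omega_l}z_j\,d\lambda_i=\int_\Omega z_j\,d\lambda_i\qquad\text{for all }i,j,l.$$

Put $\lambda_i^k:=m\mathbf 1_{\Omega_i}\lambda_i$. For $z\in Z$ and a nearest $z_j$, we find

$$\Big|\int z\,d(\lambda_i^k-\lambda_i)\Big|=\Big|\int(z-z_j)(m\mathbf 1_{\Omega_i}-1)\,d\lambda_i\Big|\le\frac mk.$$

This proves both convergences. The components of $\lambda^k$ are mutually singular, so $|\Lambda\lambda^k|=\sum_i|a_i|\lambda_i^k\ge\alpha S\lambda^k$. ∎

**Lemma 3.5.** *Let $D\subset X$ be bounded, closed, and convex, and let $\varphi\in V$. Suppose that, for each $\lambda\in N$, some $w\in D$ satisfies $\langle\Lambda\lambda,w\rangle+\langle S\lambda,\varphi\rangle\le0$. Then there is $w\in D$ such that $a_i\cdot w+\varphi\le0$ $\theta$-a.e. for all $i$ and all $\theta\in N_i$.*

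*Proof.* The expression is affine in each of $\lambda$ and $w$, and it is weakly continuous in $w$ on the weakly compact set $D$. By the minimax theorem [8], one $w\in D$ works for all $\lambda\in N$. Take the multiplier whose only nonzero component is the restriction of $\theta$ to $\{a_i\cdot w+\varphi>0\}$. ∎

The logarithmic variational problem in the next proof is modeled on Lozanovskii's factorization [12].

**Lemma 3.6.** *Let $\nu=\varphi\lambda$ with $\varphi\in V_+$ and $\lambda\in V_+^*$. Then there is $\Phi\in V_+$ with $\Phi>0$ $\nu$-a.e., $\|\Phi\|^p=\nu(\Omega)$, and*

$$\int\frac v\Phi\,d\nu\le\int|\nabla\Phi|^{p-2}\nabla\Phi\cdot\nabla v\,dx\qquad\forall v\in V_+.\tag{3.3}$$

*Proof.* On $V_+$, consider

$$J(v):=\frac{\|v\|^p}p-\int\log\frac v\varphi\,d\nu=\frac{\|v\|^p}p-\int_{\{\varphi>0\}}v\,d\lambda+\int\Big(\frac v\varphi-\log\frac v\varphi\Big)d\nu.$$

The last integrand is positive and convex in $v$. Thus, $J$ is convex and coercive. It is lower semicontinuous by (S1) and Fatou's lemma, and $J(\varphi)<\infty$. Hence $J$ has a minimizer $\Phi$, which is positive $\nu$-a.e.

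Differentiating $t\mapsto J(t\Phi)$ at $t=1$ gives $\|\Phi\|^p=\nu(\Omega)$. For $v\in V_+$ and $t>0$, minimality yields

$$\int\frac1t\log\Big(1+\frac{tv}\Phi\Big)d\nu\le\frac{\|\Phi+tv\|^p-\|\Phi\|^p}{pt}.$$

Fatou's lemma now gives (3.3) as $t\searrow0$. ∎

Consider the convex set

$$\mathcal B:=\{\chi\in W^{1,p}_{\rm loc}(\Omega;\mathbb R^n)\mid\|\chi\|_\infty\le1,\ [\chi]\le2+p'\}.$$

It is bounded in $W^{1,p}_{\rm loc}$. By Rellich's theorem and weak lower semicontinuity, each sequence in $\mathcal B$ has a subsequence converging a.e. to an element of $\mathcal B$. We show that every Sobolev function enters $\mathcal B$ after division by a suitable function. Quotient representations in a similar spirit are known for spaces of analytic functions [2].

**Lemma 3.7.** *For each $w\in X$, there is $\Theta\in V_+$ with $\|\Theta\|\le2\|w\|$ and $w/(\Theta+\varepsilon)\in\mathcal B$ for all $\varepsilon>0$.*

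*Proof.* First let $w\in C_c^\infty(\Omega;\mathbb R^n)$. We apply Lemma 3.6 to $\nu=\lambda=|\nabla w|^p\,dx$, with a cutoff function $\varphi$ equal to $1$ on $\operatorname{supp}w$. Then $\|\Phi\|=\|w\|$. Put $\Theta:=\Phi+|w|$ and $\Psi:=\Phi+\varepsilon$. For $\eta\in C_c^\infty(\Omega)$, let

$$I_1:=\|\eta\,|\nabla w|/\Psi\|_{L^p},\qquad I_2:=\|\eta\,|\nabla\Phi|/\Psi\|_{L^p}.$$

As in the logarithmic Caccioppoli inequality, we test (3.3) with $v=|\eta|^p\Psi^{1-p}$. Using $\Phi\le\Psi$ and the inequalities of Hölder and Young, we obtain

$$I_1^p+(p-1)I_2^p\le pI_2^{p-1}\|\eta\|\le(p-1)I_2^p+\|\eta\|^p.$$

Thus, $I_1\le\|\eta\|$ and $I_2\le p'\|\eta\|$. The function $\chi:=w/(\Theta+\varepsilon)$ satisfies $|\chi|\le1$ and $|\nabla\chi|\le(2|\nabla w|+|\nabla\Phi|)/\Psi$. Hence $\chi\in\mathcal B$.

For general $w$, choose test functions $w^k\to w$. Along a subsequence, the associated functions $\Theta^k$ converge weakly to some $\Theta\in V_+$ with $\|\Theta\|\le2\|w\|$, and both sequences converge a.e. Since $\mathcal B$ is closed under a.e. convergence, the claim follows. ∎

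**3.3. The Characterization.**

**Theorem 3.8.** *Let $1<p\le d$, and let Assumption 3.1 hold. Then the following statements are equivalent:*

- (a) *GCQ holds at $\bar u$.*
- (b) *$\mathcal M$ is closed.*
- (c) *$\mathcal M$ is nonmeager in $\widehat{\mathcal N}_{\mathcal F}(\bar u)$.*
- (d) *There is $\kappa>0$ with $\|S\lambda\|\le\kappa\|\Lambda\lambda\|$ for all $\lambda\in N$.*
- (e) *SMF holds at $\bar u$.*

*Proof.* Clearly, (a) implies (b) and (c).

*Each of (b) and (c) implies (d).* By Lemmas 2.2 and 3.3, we have $\mathcal M\cap B_\delta(\Lambda\lambda^0)\subset\mathcal M_R$ for some $\lambda^0\in N$, $\delta>0$, and $R$. Let $\lambda\in N$ satisfy $\|\Lambda\lambda\|<\delta$, and let $\{\lambda^k\}$ be the sequence from Lemma 3.4 for $\lambda^0+\lambda$. For large $k$, there is $\theta^k\in N$ with $\Lambda\theta^k=\Lambda\lambda^k$ and $\|S\theta^k\|\le R$. These two functionals coincide as vector measures, so

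$$\alpha S\lambda^k\le|\Lambda\lambda^k|=|\Lambda\theta^k|\le\beta S\theta^k.$$

Monotonicity of the norm on $V_+^*$ gives

$$\|S\lambda\|\le\|S(\lambda^0+\lambda)\|=\lim_k\|S\lambda^k\|\le\beta R/\alpha.$$

By homogeneity, (d) holds with $\kappa=\beta R/(\alpha\delta)$.

*(d) implies (e).* Let $\varphi_0:=\operatorname{dist}(\cdot,\partial\Omega)\in V_+$. The set $\varphi_0\mathcal B$ is bounded, closed, and convex in $X$. We claim that, for each $\lambda\in N$, some $\chi\in\mathcal B$ satisfies

$$\langle\Lambda\lambda,\varphi_0\chi\rangle+\frac1{3\kappa}\langle S\lambda,\varphi_0\rangle\le0.\tag{3.4}$$

We may assume that $\nu:=\varphi_0S\lambda$ is a probability measure. Lemma 3.6 and Hölder's inequality give $\Phi\in V_+$ with $\|\Phi\|=1$ and

$$\int\frac v\Phi\,d\nu\le\|v\|\qquad\forall v\in V_+.\tag{3.5}$$

By (d), Lemma 3.5 applies with $D=B_\kappa(0)$ and $\varphi=\Phi$. It gives $w\in X$ with $\|w\|\le\kappa$ and $a_i\cdot w\le-\Phi$ $\lambda_i$-a.e. for all $i$. Take $\Theta$ from Lemma 3.7 and put $\chi_\varepsilon:=w/(\Theta+\varepsilon)\in\mathcal B$. Then

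$$-\langle\Lambda\lambda,\varphi_0\chi_\varepsilon\rangle\ge\int\frac\Phi{\Theta+\varepsilon}\,d\nu.$$

Monotone convergence, Jensen's inequality, and (3.5) yield

$$\lim_{\varepsilon\searrow0}\int\frac\Phi{\Theta+\varepsilon}\,d\nu\ge\Big(\int\frac\Theta\Phi\,d\nu\Big)^{-1}\ge\frac1{2\kappa}.$$

Thus, (3.4) holds with $\chi=\chi_\varepsilon$ for small $\varepsilon$.

We now apply Lemma 3.5 with $D=\varphi_0\mathcal B$ and $\varphi=\varphi_0/(3\kappa)$. Since $\varphi_0>0$ in $\Omega$, we obtain one $\chi\in\mathcal B$ with $a_i\cdot\chi+1/(3\kappa)\le0$ $\theta$-a.e. for all $i$ and $\theta\in N_i$. By Lemma 3.3(a), $\xi:=3\kappa\chi$ satisfies (1.1).

*(e) implies (a).* For $\lambda\in N$ and $v\in V$, we have

$$\langle S\lambda,|v|\rangle\le-\langle\Lambda\lambda,\xi|v|\rangle\le(\|\xi\|_\infty+[\xi])\,\|\Lambda\lambda\|\,\|v\|.$$

Hence (d) holds, and the convex cone $\mathcal M$ is closed by Lemma 3.3(b). By the bipolar theorem, it remains to show $\langle v,h\rangle\le0$ for $v\in\widehat{\mathcal N}_{\mathcal F}(\bar u)$ and $h\in\mathcal M^\circ$.

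As in Lemma 3.5, $h\in\mathcal M^\circ$ means that $a_i\cdot h\le0$ $\theta$-a.e. for all $i$ and $\theta\in N_i$. The truncations $\min(1,k/|h|)h$ share this property and converge weakly to $h$, so we may assume that $h$ is bounded. Replacing $h$ by $h+\varepsilon\xi|h|$ and letting $\varepsilon\searrow0$ afterwards, we may further assume that, for some $\gamma>0$,

$$z_i:=a_i\cdot h+2\gamma|h|\le0\quad\theta\text{-a.e. for all }\theta\in N_i.$$

Since $a_i$ and $h$ are bounded, $z_i$ belongs to $V$, and thus to $N_i^\circ=\mathcal T_{K_i}(0)$. The sets $K_i/t$ increase to $\mathcal R_{K_i}(0)$ as $t\searrow0$. Hence there are $z_{i,t}\in K_i/t$ with $z_{i,t}\to z_i$. Put

$$e_t:=\frac1\gamma\sum_i|z_i-z_{i,t}|,\qquad\rho_t:=\Big(1-\frac{e_t}{|h|}\Big)_+,\qquad h_t:=\rho_th,$$

where $\rho_t:=0$ on $\{h=0\}$. The function $h_t$ is a Lipschitz function of $(h,e_t)$, we have $|h_t-h|\le e_t$, and $e_t\to0$ in $V$. By (S3), $h_t$ is bounded in $X$ and converges weakly to $h$.

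Where $\rho_t>0$, we have $e_t<|h|$, and therefore $a_i\cdot h+\gamma|h|\le\sigma_i/t$. If $Lt\|h\|_\infty\le\gamma$, then (3.2) gives

$$g_i(\cdot,\bar u+th_t)\le-\sigma_i+t\rho_t(a_i\cdot h+\gamma|h|)\le-(1-\rho_t)\sigma_i\le0\quad\text{a.e.}$$

Thus, $\bar u+th_t\in\mathcal F$, and $\langle v,h\rangle=\lim_{t\searrow0}\langle v,h_t\rangle\le0$. ∎

**Corollary 3.9.** *Let $1<p\le d$, $a_i\in\mathbb R^n\setminus\{0\}$, and $\psi_i\in W^{1,p}(\Omega)$. Consider (P) with*

$$C=X,\quad Y=V^m,\quad G(u)=(a_i\cdot u)_i,\quad K=\{y\in Y\mid y_i\le\psi_i\ \forall i\}.$$

*At any feasible point $\bar u$, SMF is equivalent to each of GCQ, ACQ, s-AKKT regularity, and sw-AKKT regularity.*

*Proof.* Assumption 3.1 holds, and $\mathcal M(\bar u,0)=\Lambda N$ by Lemma 3.3(a). Each of the four conditions implies SMF by (2.1) and Theorem 3.8.

Conversely, SMF gives GCQ, so $\mathcal M=\mathcal N_{\mathcal F}(\bar u)$ because $\mathcal F$ is convex. Since $\mathcal L_{\mathcal F}(\bar u)=\mathcal M^\circ$, ACQ follows. Any $v^k\in\mathcal M(u^k,r^k)$ satisfies $\langle v^k,u-u^k\rangle\le r^k$ for all $u\in\mathcal F$. Hence all limits in Definition 2.1(b) lie in $\mathcal N_{\mathcal F}(\bar u)=\mathcal M$. ∎

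A Mangasarian–Fromovitz direction remains necessary if the multipliers are allowed to have infinite energy.

**Proposition 3.10.** *Under the assumptions of Theorem 3.8, suppose that every element of $\widehat{\mathcal N}_{\mathcal F}(\bar u)$ is, as a distribution, a vector-valued Radon measure on $\Omega$. Then (1.1) has a solution $\xi\in W^{1,p}_{\rm loc}(\Omega;\mathbb R^n)$. In particular, the active gradients are positively linearly independent q.e.*

*Proof.* Fix $\eta\in C_c^\infty(U)$ with $0\le\eta\le1$, where $U\Subset\Omega$ is open. The set $\operatorname{cl}\mathcal M$ is the union of the closed sets

$$P_R:=\{v\in\operatorname{cl}\mathcal M\mid\langle v,w\rangle\le R\|w\|_\infty\ \ \forall w\in C_c^\infty(U;\mathbb R^n)\}.$$

Apply Lemma 2.2 to $\operatorname{cl}\mathcal M$. After moving the center and shrinking the ball, we obtain $\mathcal M\cap B_\delta(\Lambda\lambda^0)\subset P_R$ with $\lambda^0\in N$. For $\lambda\in N$ with $\|\Lambda\lambda\|<\delta$, Lemma 3.4 applied to $\lambda^0+\lambda$ gives

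$$\langle S\lambda,\eta\rangle\le\lim_k\langle S\lambda^k,\eta\rangle\le\alpha^{-1}\limsup_k|\Lambda\lambda^k|(U)\le R/\alpha.$$

Thus, Lemma 3.5 applies with $D=B_{R/(\alpha\delta)}(0)$ and $\varphi=\eta$, and gives some $w_\eta\in X$.

Let $\{\zeta_j\}\subset C_c^\infty(\Omega)$ be a locally finite partition of unity, choose $\eta_j=1$ on $\operatorname{supp}\zeta_j$, and put $\xi:=\sum_j\zeta_jw_{\eta_j}$. Then $a_i\cdot\xi+1\le0$ $\theta$-a.e. for all $\theta\in N_i$. Finally, apply Lemma 3.3(a) to $(a_i\cdot\xi+1)/(1+|\xi|)\in W^{1,p}_{\rm loc}(\Omega)$. ∎

## 4. Box Constraints in Sobolev Spaces

Let $n=1$ and $u_a,u_b\in W^{1,p}(\Omega)$. We write $u_a\le u\le u_b$ as in Corollary 3.9, with $G(u)=(u,-u)$. The contact sets are $E_a:=\{\bar u=u_a\}$ and $E_b:=\{\bar u=u_b\}$, and $\Lambda\lambda=\lambda_b-\lambda_a$. For Borel sets $e,E\subset\Omega$, put

$$\operatorname{cap}(e;E):=\inf\{\|v\|^p\mid v\in V_+,\ v\ge1\text{ q.e. on }e,\ v=0\text{ q.e. on }E\}.$$

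Then $\operatorname{cap}(e):=\operatorname{cap}(e;\emptyset)$ is the usual capacity. A finite infimum is attained, since the admissible set is closed and convex.

**Theorem 4.1.** *Let $1<p\le d$, and let $\bar u$ be feasible. Then the following statements are equivalent:*

- (a) *$\bar u$ is s-AKKT regular, or equivalently, GCQ holds.*
- (b) *Some Sobolev multiplier $\chi$ with $0\le\chi\le1$ equals $0$ q.e. on $E_a$ and $1$ q.e. on $E_b$.*
- (c) *There is $c>0$ with $\operatorname{cap}(e;E_a)\le c\operatorname{cap}(e)$ for all Borel sets $e\subset E_b$.*

*Proof.* If (a) holds, take $\xi$ from SMF and put $\chi:=\min(1,(-\xi)_+)$. This gives (b). Multiplying admissible functions by $\chi$ shows that (b) implies (c).

Assume (c). Let $\varphi\in V_+$ and $e_j:=E_b\cap\{\varphi>2^j\}$ for $j\in\mathbb Z$. We use Maz'ya's truncation argument, cf. [13]. The function $\min(1,(2^{1-j}\varphi-1)_+)$ is admissible for $\operatorname{cap}(e_j)$, and its gradient vanishes a.e. outside $\{2^{j-1}<\varphi<2^j\}$. Hence

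$$\sum_j2^{jp}\operatorname{cap}(e_j)\le2^p\|\varphi\|^p.$$

Let $v_j$ attain $\operatorname{cap}(e_j;E_a)$. The functions $w^k:=\max_{|j|\le k}2^{j+1}v_j$ increase with $k$ and satisfy

$$\|w^k\|^p\le\sum_j2^{(j+1)p}\|v_j\|^p\le4^pc\|\varphi\|^p.$$

Their weak limit $w$ obeys the same bound, vanishes q.e. on $E_a$, and satisfies $w\ge\varphi$ q.e. on $E_b$. For $\lambda\in N$, this gives

$$\langle\lambda_b,\varphi\rangle\le\langle\lambda_b-\lambda_a,w\rangle\le4c^{1/p}\|\Lambda\lambda\|\,\|\varphi\|.$$

Since $S\lambda=2\lambda_b-\Lambda\lambda$, Theorem 3.8(d) holds. Now (a) follows from Corollary 3.9. ∎

**Example 4.2.** Let $u_b=-u_a=1$. Every feasible Lipschitz function $\bar u$ is s-AKKT regular, as $\chi=(1+\bar u)/2$ shows. However, RZKCQ fails at every feasible point. Indeed, the sum of the two components of an element of $G'(\bar u)X-\mathcal R_K(G(\bar u))$ is bounded from below, whereas $V$ contains functions which are not. Thus, SMF is strictly weaker than RZKCQ. ◊

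The irregular case is nevertheless typical.

**Theorem 4.3.** *Let $p=2\le d$. For $\ell\in H^{-1}(\Omega)$, let $u_\ell$ minimize $\frac12\|u\|^2-\langle\ell,u\rangle$ over $u\in H_0^1(\Omega)$ subject to $-1\le u\le1$. Then the set of all $\ell$ for which $u_\ell$ is a KKT point is meager in $H^{-1}(\Omega)$.*

*Proof.* The KKT conditions read $\ell=-\Delta u_\ell+\lambda_b-\lambda_a$ with $\lambda\in N$. The multipliers are unique, since they are mutually singular. Let $Q_R$ be the set of loads for which they exist and have norm at most $R$. As $\ell\mapsto u_\ell$ is continuous and the normal cone relation is preserved under weak limits of the multipliers, $Q_R$ is closed. It suffices to show that $Q_R$ has no interior point.

Assume without loss of generality that $B_{r_0}(0)\subset\Omega$. Put $\tau(x):=\int_{|x|}^{r_0}s^{1-d}\,ds$ on this ball and $\tau:=0$ elsewhere. Then $\tau(x)\to\infty$ as $x\to0$. If $z$ is Lipschitz, eventually constant, and $z(0)=0$, then $\|z\circ\tau\|^2=\omega\int_0^\infty|z'|^2\,dt$, where $\omega$ is the area of the unit sphere.

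Let $\pi_t\in V_+^*$ be the uniform probability measure on the sphere $\{\tau=t\}$, $t>0$. The Cauchy–Schwarz inequality for spherical means, and testing with $\min(\tau,t)$, give

$$\|\pi_t-\pi_s\|^2\le|t-s|/\omega,\qquad\|\pi_t\|^2\ge t/\omega.\tag{4.1}$$

Let $\ell\in Q_R$ have the multipliers $\lambda_a,\lambda_b$. For large $T$, define two continuous, piecewise linear functions of $\tau$ by interpolation of the following values:

- $\eta=0$ for $\tau\le T$, and $\eta=1$ for $\tau\ge2T$;
- $\zeta=0$ for $\tau\le2T$, $\zeta=1$ for $\tau=3T$, and $\zeta=-1$ for $\tau\ge3T+\sqrt T$.

Both tend to zero in $V$ as $T\to\infty$. The function $u^T:=(1-\eta)u_\ell+\zeta$ is feasible. It converges to $u_\ell$, since $\|\eta u_\ell\|\le\|\eta\|+\|\nabla u_\ell\|_{L^2(\{\tau>T\})}$. The measures

$$\lambda_b^T:=\mathbf 1_{\{\tau\le T\}}\lambda_b+T^{-1/3}\pi_{3T},\qquad\lambda_a^T:=\mathbf 1_{\{\tau\le T\}}\lambda_a+T^{-1/3}\pi_{3T+\sqrt T}$$

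are concentrated on the respective contact sets of $u^T$. By convexity, they are the multipliers for the load $\ell^T:=-\Delta u^T+\lambda_b^T-\lambda_a^T$.

The parts of $\lambda_a$ and $\lambda_b$ on $\{\tau>T\}$ tend to zero in $V^*$, by (3.1) and because $\{0\}$ carries no mass. Hence (4.1) gives $\ell^T\to\ell$ and $\|\lambda_b^T\|\to\infty$. Thus, $\ell^T\notin Q_R$ for large $T$. ∎

## 5. Control Bounds and State Constraints

We return to (P). Let $\Omega$ be an atomless $\sigma$-finite measure space, $1<p<\infty$, and

$$X=L^p(\Omega),\qquad C=\{u\in X\mid u_a\le u\le u_b\},$$

where the bounds are measurable, possibly infinite, and satisfy $u_a<u_b$ a.e. Recall that $\mu\in L^{p'}(\Omega)$ belongs to $\mathcal N_C(\bar u)$ if and only if $\mu\le0$ on $\{\bar u<u_b\}$ and $\mu\ge0$ on $\{\bar u>u_a\}$.

**Theorem 5.1.** *In this setting, let $\bar u\in\mathcal F$, let $A:=G'(\bar u)$ be compact, and assume that*

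$$AX-\mathcal R_K(G(\bar u))=Y.\tag{5.1}$$

*Then RZKCQ, sw-AKKT regularity, s-AKKT regularity, ACQ, and GCQ are equivalent at $\bar u$. If they fail, then $\mathcal M$ is meager in $\widehat{\mathcal N}_{\mathcal F}(\bar u)$.*

*Proof.* Suppose that RZKCQ fails. By (2.1), it suffices to show that $\mathcal M$ is meager in every closed set containing it.

We first construct a degenerate multiplier. Put

$$C_1:=(C-\bar u)\cap B_1(0),\qquad K_1:=(K-G(\bar u))\cap B_1(0).$$

The origin is not an interior point of $AC_1-K_1$. This set is a continuous linear image of a bounded, closed, convex set, so it has the same interior as its closure [17]. By separation, there are $\lambda^k\in Y^*$ with $\|\lambda^k\|=1$ and $\varepsilon_k\to0$ such that

$$\langle\lambda^k,y-Ah\rangle\le\varepsilon_k\qquad\forall h\in C_1,\ y\in K_1.\tag{5.2}$$

By (5.1) and the generalized open mapping theorem [20], we have $B_\rho(0)\subset AB_1(0)-K_1$ for some $\rho>0$. Together with (5.2) for $h=0$, this gives $\rho\le\|A^*\lambda^k\|+\varepsilon_k$.

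Let $\bar\lambda$ be a weak\* cluster point of $\{\lambda^k\}$. Since $A$ is compact, $A^*$ is weak\*-to-norm continuous on bounded sets. Therefore,

$$\bar\lambda\in\mathcal N_K(G(\bar u)),\qquad 0\ne\bar\mu:=-A^*\bar\lambda\in\mathcal N_C(\bar u).$$

The sets $H_R:=A^*(\mathcal N_K(G(\bar u))\cap B_R(0))$ are compact, and $\mathcal M$ is the union of the closed sets $H_R+\mathcal N_C(\bar u)$. Suppose that $\mathcal M$ is nonmeager in some closed superset, and take $v^0$, $\delta$, and $R$ from Lemma 2.2. Choose decreasing sets $D_k\subset\{\bar\mu\ne0\}$ whose measures are positive and tend to zero. With $t_k:=\delta/\|\mathbf 1_{D_k}\bar\mu\|_{L^{p'}}$, we have

$$v^k:=-t_k\mathbf 1_{D_k}\bar\mu=t_k\big(A^*\bar\lambda+\mathbf 1_{\Omega\setminus D_k}\bar\mu\big)\in\mathcal M,\qquad\|v^k\|=\delta.$$

Hence $v^0+v^k=q^k+\mu^k$ with $q^k\in H_R$ and $\mu^k\in\mathcal N_C(\bar u)$. Since $u_a<u_b$, we have $\mu^k\bar\mu\ge0$ a.e. Thus, $|\mu^k-v^k|\ge|v^k|$ on $D_k$, and

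$$\delta\le\|\mathbf 1_{D_k}(v^0-q^k)\|_{L^{p'}}.$$

The right-hand side tends to zero, because $v^0-H_R$ is compact and $p'<\infty$. This is a contradiction. ∎

**Example 5.2.** Let $\Omega\subset\mathbb R^d$, $d\le3$, be a smooth bounded domain, and let $p=2$. Let $y(u)\in H^2(\Omega)\cap H_0^1(\Omega)$ solve $-\Delta y+y^3=u$. In addition to $u\in C$, impose $y_a\le y(u)\le y_b$ on a compact set $Q\subset\Omega$, where $y_a<y_b$ are continuous. We take $Y=C(Q)$.

The derivative $y'(\bar u)$ is an isomorphism onto $H^2(\Omega)\cap H_0^1(\Omega)$. Thus, $A$ is compact and has dense range. Since $K$ has interior points, (5.1) holds at every feasible point. Moreover, RZKCQ is equivalent to the linearized Slater condition [3, Sect. 2.3.4]

$$\exists u\in C\colon\quad y_a<y(\bar u)+y'(\bar u)(u-\bar u)<y_b\quad\text{on }Q.$$

By Theorem 5.1, this condition is necessary and sufficient for the existence of measure-valued multipliers for all objectives having $\bar u$ as a local minimizer. ◊

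## 6. Final Remarks

In both problem classes, there are only two possibilities. Either a Mangasarian–Fromovitz-type condition holds and the multiplier rule is valid for all objectives, or it is valid only for a meager set of the possible gradients. A particular objective may still have multipliers in the second case.

The main hypotheses cannot simply be omitted.

- Theorem 3.8 needs $p\le d$. For $\Omega=(-1,1)$, the constraints $|u(x)|\le|x|$, and $\bar u=0$, we have $\mathcal M=\mathbb R\delta_0=\mathcal N_{\mathcal F}(0)$, although SMF fails.
- Theorem 5.1 needs compactness. For $C=L^p_+$, $G(u)=u$, $K=-L^p_+$, and $\bar u=0$, condition (5.1) holds and $\mathcal M=X^*$, but RZKCQ fails.
- Theorem 5.1 also needs (5.1), as the trivial constraint $0\in\{0\}\subset\mathbb R$ shows.

We have not treated Sobolev spaces of higher order, where (S3) and the proof of Lemma 3.7 are unavailable. Whether Theorem 3.8 extends to them is left open.
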